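# The slowest network for ADMM averaging with local weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the worst network for edge-variable ADMM averaging when each node splits a unit weight equally among its edges. Speed is measured by the second largest eigenvalue modulus of the iteration matrix. Among connected simple graphs with $n\ge3$ nodes, the path is slowest for every step-size and relaxation parameter, and it is the unique slowest graph after optimal tuning. The minimax factor is $(1+\pi/n)^{-1}+O(n^{-3})$. Centrally optimized weights with the same node sums improve this worst case by only $O(n^{-3})$. These results follow from a comparison theorem for the Laplacian with edge weights $1/(d_i+d_j)$, where $d_i$ is the degree of node $i$: the solution of any Poisson equation is majorized by the solution of the rearranged equation on the path.**

## I. Introduction

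Ghadimi, Teixeira, Rabbat and Johansson [1] tune the alternating direction method of multipliers (ADMM) for distributed averaging on a given graph. They also propose *local weights*, with which a node of degree $d_i$ assigns $1/d_i$ to each of its edges. These weights need no communication and perform well in their simulations on random geometric graphs. We ask on which network they perform worst.

The answer is governed by the Laplacian with edge weights $1/(d_i+d_j)$. For the unweighted Laplacian, the path has the smallest spectral gap [2], and one may pass to a spanning tree because extra edges never hurt. Here an extra edge weakens all adjacent edges and can reduce the gap. For similar degree-dependent rules the path is not extremal. It is not slowest for Metropolis weights (Section IV), and the largest relaxation time of the simple random walk is of order $n^3$ [3].

The dependence of ADMM on a given spectrum is studied in [1], [4]–[6]. Degree-based random walks are known to have $O(n^2)$ hitting times on all graphs [7]–[9]. From such a bound, Olshevsky [10] obtained a linear-time averaging protocol with guaranteed factor $(1-1/(9N))^{1/2}$, where $N\ge n$ is known to the nodes. Sharp constants for the simple random walk on *regular* graphs were found recently by Zhu [11] and by Abdi and Ghorbani [12], who proved the Aldous–Fill conjecture. Their estimates use regularity or the minimum degree, and do not control the weights $1/(d_i+d_j)$ when degrees vary widely. To our knowledge, neither the extremal graph nor the sharp constant was known for these weights.

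We prove that the path is extremal among all connected simple graphs, for every $n\ge3$. The main result is a discrete analogue of Talenti's comparison theorem [13]. It gives the exact minimum spectral gap, the minimax ADMM parameters, and the exact maximum hitting time of the associated random walk. As in [11], [12], we order the nodes by a potential and study the resulting cuts. Applying a maximum principle to partial sums of a rearrangement is an idea from symmetrization theory [14]. The new step is a growth argument that handles arbitrary degrees without loss.

Section II reduces the algorithm to a weighted Laplacian. Section III proves the main results from one combinatorial lemma, whose proof is in the appendices. Section IV gives examples and Section V concludes.

## II. Problem Formulation

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $n\ge3$ nodes. Node $i$ has neighbor set $\mathcal N_i$, degree $d_i$ and initial value $x_i^0$. The average of the initial values is $\bar x$, and $\mathcal P_n$ is the path $1,2,\dots,n$.

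### A. The edge-variable iterations

We use the unscaled objective $\frac12\sum_i(x_i-x_i^0)^2$ and *admissible* weights, meaning that $W_{ij}>0$ for $j\in\mathcal N_i$ and $\sum_jW_{ij}=1$. This is the setting of [1, Lemma 1], with the common node sum absorbed into the step-size. The local weights are $W_{ij}=1/d_i$. For $\rho>0$ and $\alpha\in(0,2]$, starting from $z^0=u^0=0$, the iterations are

$$
\begin{aligned}
x_i^{k+1}&=\frac{x_i^0+\rho\sum_{j\in\mathcal N_i}W_{ij}(z_{ij}^k-u_{ij}^k)}{1+\rho},\qquad
\gamma_{ij}^{k+1}=\alpha x_i^{k+1}+(1-\alpha)z_{ij}^k,\\
z_{ij}^{k+1}&=\frac{W_{ij}(\gamma_{ij}^{k+1}+u_{ij}^k)+W_{ji}(\gamma_{ji}^{k+1}+u_{ji}^k)}{W_{ij}+W_{ji}},\qquad
u_{ij}^{k+1}=u_{ij}^k+\gamma_{ij}^{k+1}-z_{ij}^{k+1}.
\end{aligned}\tag{1}
$$

Define the symmetric matrix $L$ by

$$
x^\top Lx=\min_{z_{ij}=z_{ji}}\sum_i\sum_{j\in\mathcal N_i}W_{ij}(x_i-z_{ij})^2=\sum_{\{i,j\}\in\mathcal E}\frac{W_{ij}W_{ji}}{W_{ij}+W_{ji}}(x_i-x_j)^2.\tag{2}
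$$

Taking $z=0$ shows that its eigenvalues satisfy $0=\nu_1<\nu_2\le\dots\le\nu_n\le1$. For the local weights we write $L_{\mathcal G}$ and $\nu_i(\mathcal G)$, so that

$$(L_{\mathcal G}x)_i=\sum_{j\in\mathcal N_i}\frac{x_i-x_j}{d_i+d_j}.$$

### B. The convergence factor

In the notation of [1], $Q=E^\top E=I$ and $E^\top\Pi_{\mathcal R(F)}E=I-L$. With $\beta=\rho/(1+\rho)$, equations (7)–(8) of [1] become

$$
\begin{bmatrix}x^{k+1}\\y^k\end{bmatrix}=M\begin{bmatrix}x^k\\y^{k-1}\end{bmatrix},\qquad
M=\begin{bmatrix}I+\alpha\beta(I-2L)&\alpha\beta I\\-\alpha(I-L)&(1-\alpha)I\end{bmatrix},
$$

where $x^1=x^0/(1+\rho)$ and $y^0=0$. Each eigenvalue $\nu$ of $L$ gives a $2\times2$ block $M_\nu$, whose eigenvalues are

$$
\phi=1-\tfrac\alpha2(1-\psi),\qquad\text{where}\quad\psi^2-2\beta(1-2\nu)\psi+2\beta-1=0.\tag{3}
$$

For $\nu=0$ the roots are $\psi=1$ and $\psi=2\beta-1$. For $\nu=1$ they are $\psi=-1$ and $\psi=1-2\beta$.

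Following [1], the *convergence factor* $\Phi$ is the largest modulus of an eigenvalue of $M$ other than the simple eigenvalue $1$. For the local weights we write $\Phi(\mathcal G,\alpha,\rho)$. All lower bounds below concern this spectral quantity. A particular initialization may leave some modes unexcited.

## III. Worst-case analysis of ADMM with local weights

We write $h^\uparrow$ for the nondecreasing rearrangement of a vector $h$.

*Theorem 1:* Let $h\in\mathbb R^n$ have zero sum, and let $f$ and $g$ be the zero-sum solutions of

$$L_{\mathcal G}f=h,\qquad L_{\mathcal P_n}g=h^\uparrow.$$

Then $g$ is nondecreasing and majorizes $f$. That is,

$$f_1^\uparrow+\dots+f_j^\uparrow\ \ge\ g_1+\dots+g_j,\qquad1\le j\le n.$$

To prepare the proof, assume $h\ne0$ and label the nodes of $\mathcal G$ so that $f_1\le\dots\le f_n$. For $0\le j\le n$, put

$$F_j=\sum_{i\le j}f_i,\qquad G_j=\sum_{i\le j}g_i,\qquad H_j=-\sum_{i\le j}h_i^\uparrow.$$

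The sequence $H$ is concave, vanishes at $0$ and $n$, and is positive in between. Let $\hat d_j\in\{1,2\}$ be the degrees in $\mathcal P_n$. Summing the first $j$ equations on the path gives

$$g_{j+1}-g_j=(\hat d_j+\hat d_{j+1})H_j.\tag{4}$$

Hence $g$ is strictly increasing, and $G_j<0$ for $0<j<n$.

*Cut $j$* consists of the edges $\{v,w\}$ of $\mathcal G$ with $v\le j<w$. Such an edge carries the *current* $(f_w-f_v)/(d_v+d_w)\ge0$. Summing the first $j$ equations on $\mathcal G$ gives

$$\text{total current in cut }j=-\sum_{v\le j}h_v\le H_j.\tag{5}$$

*Lemma 1:* Suppose that $t\ge1$, that $F_j\ge tG_j$ for all $j$, and that $F_k=tG_k$ for some $0<k<n$. Then $t=1$. If, in addition, $H$ is strictly concave, then cut $k$ has exactly one edge.

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* Let $t=\max_{0<j<n}F_j/G_j$. Then $F_j\ge tG_j$ for all $j$, with equality at a maximizer. Lemma 1 excludes $t>1$, so $F_j\ge G_j$ for all $j$. ∎

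*Theorem 2:* Let $\mu_n=\nu_2(\mathcal P_n)$. Then $\nu_2(\mathcal G)\ge\mu_n$, with equality if and only if $\mathcal G$ is a path. Moreover,

$$\sin^2\frac\pi{2n}\le\mu_n\le\tan^2\frac\pi{2n}.$$

For arbitrary admissible weights on $\mathcal P_n$, we have $\nu_2\le\tan^2\frac\pi{2n}$ and $\nu_n=1$.

*Proof:* Let $h$ be a unit eigenvector of $L_{\mathcal G}$ for $\nu=\nu_2(\mathcal G)$, so that $f=h/\nu$. Summation by parts and Theorem 1 give $f^\top(g-f)\ge0$. Therefore

$$\nu^{-2}+\|g-f\|^2=\|f\|^2+\|g-f\|^2\le\|g\|^2\le\mu_n^{-2},$$

which proves $\nu\ge\mu_n$.

If equality holds, then $f=g$. So $h=\nu g$ is strictly increasing and $H$ is strictly concave. Lemma 1 applies with $t=1$ at every $k$, and each of the $n-1$ cuts has exactly one edge. There are at least $n-1$ edges, and each lies in some cut. Hence each edge lies in exactly one cut, and $\mathcal G$ is a path.

Every edge of $L_{\mathcal P_n}$ has weight at least $1/4$, and the unweighted path has gap $4\sin^2\frac\pi{2n}$. This gives the lower bound on $\mu_n$.

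Now take any admissible weights on $\mathcal P_n$. In (2), use

$$z_{i,i+1}=\cos\frac{\pi i}n,\qquad x_i=\cos\frac\pi{2n}\cos\frac{(2i-1)\pi}{2n}.$$

Then $\sum_ix_i=0$, and $|x_i-z_{ij}|=\sin\frac\pi{2n}\sin\frac{(2i-1)\pi}{2n}$ for every neighbor $j$ of $i$. It follows that $x^\top Lx\le\tan^2\frac\pi{2n}\,\|x\|^2$.

Finally, the $n-1$ equations $W_{i,i+1}x_i+W_{i+1,i}x_{i+1}=0$ have a nonzero solution. For this solution the minimizer in (2) is $z=0$, so $\nu_n=1$. ∎

We next convert spectral gaps into convergence factors. For $0<\theta<\pi/4$, let

$$\Phi_\theta=\frac1{1+2\tan\theta},\qquad\rho_\theta=\frac1{\sin2\theta},\qquad\alpha_\theta=1+\Phi_\theta.$$

These parameters are the case $\lambda_1=-1$ of [1, Theorem 1, C2]; see also [5]. We include a short proof of the properties we need.

*Lemma 2:* For any admissible weights, the following hold.

(i) For fixed $\alpha$ and $\rho$, the spectral radius of $M_\nu$ is quasi-convex in $\nu$.

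(ii) If $\nu_2\ge\sin^2\theta$, then $\Phi\le\Phi_\theta$ at $(\alpha_\theta,\rho_\theta)$.

(iii) If $\nu_2\le\sin^2\theta$ and $\nu_n=1$, then $\Phi\ge\Phi_\theta$ for all $\alpha$ and $\rho$.

*Proof:* The roots of a real polynomial $\phi^2+c_1\phi+c_0$ have modulus at most $s>0$ exactly when $c_0\le s^2$ and $s|c_1|\le s^2+c_0$. This region is convex, and the trace and determinant of $M_\nu$ are affine in $\nu$. This proves (i).

Put $\tau=\tan(\pi/4-\theta)$. Then $\cos2\theta=2\tau/(1+\tau^2)$ and $\Phi_\theta=(1+\tau)/(3-\tau)$, and $\rho_\theta$ corresponds to $\beta_\theta=(1+\tau^2)/2$.

At $(\alpha_\theta,\rho_\theta)$, the map $\psi\mapsto\phi$ in (3) sends $[-1,\tau]$ onto $[-\Phi_\theta,\Phi_\theta]$. The roots are $\tau,\tau$ at $\nu=\sin^2\theta$ and $-1,-\tau^2$ at $\nu=1$. The nontrivial root at $\nu=0$ is $\tau^2$. Now (i) gives (ii).

For (iii), take $\nu=\nu_2$. The quadratic in (3), evaluated at $\tau$, is at most $(1-\tau^2)(\beta/\beta_\theta-1)$. If $\beta\le\beta_\theta$, it therefore has a real root that is at least $\tau$. If $\beta>\beta_\theta$, its roots sum to more than $2\tau$. In both cases some root has real part at least $\tau$. Together with the root $-1$ at $\nu=1$, this yields

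$$\Phi\ge\max\{1-\tfrac\alpha2(1-\tau),\ \alpha-1\}\ge\Phi_\theta.\qquad∎$$

*Theorem 3:* Define $\theta_n,\theta_n'\in(0,\pi/4)$ by $\sin^2\theta_n=\mu_n$ and $\sin\theta_n'=\tan\frac\pi{2n}$. Cases C1–C3 concern the local weights.

**C1:** For all $\mathcal G$, $\rho>0$ and $\alpha\in(0,2]$, we have $\Phi(\mathcal G,\alpha,\rho)\le\Phi(\mathcal P_n,\alpha,\rho)$.

**C2:** Over connected simple graphs with $n$ nodes,

$$\min_{\alpha,\rho}\max_{\mathcal G}\Phi(\mathcal G,\alpha,\rho)=\Phi_{\theta_n}=\frac1{1+\pi/n}+O(n^{-3}),$$

and the minimum is attained at $(\alpha_{\theta_n},\rho_{\theta_n})$. Every graph other than the path admits parameters with a strictly smaller factor.

**C3:** If $N\ge n$ and the parameters correspond to $\theta=\pi/(2N)$, then for every $\mathcal G$ and $k\ge0$,

$$\|x^{k+1}-\bar x\mathbf 1\|\le\Big(1+\frac{2\pi k}N\Big)\Big(1+\frac\pi N\Big)^{-k}\|x^0\|.$$

**C4:** On $\mathcal P_n$, all admissible weights and all parameters have $\Phi\ge\Phi_{\theta_n'}=\Phi_{\theta_n}-O(n^{-3})$.

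*Proof:* By Theorem 2, the nonzero eigenvalues of $L_{\mathcal G}$ lie in $[\mu_n,1]$, and both endpoints are eigenvalues for the path. The block $M_0$ is the same for all graphs. So C1 follows from Lemma 2(i).

Theorem 2 also gives $\frac\pi{2n}\le\theta_n\le\theta_n'=\frac\pi{2n}+O(n^{-3})$. The minimax formula in C2 and the bound in C4 now follow from Lemma 2(ii)–(iii). If $\mathcal G$ is not a path, then $\nu_2(\mathcal G)>\mu_n$, so Lemma 2(ii) applies with some $\theta>\theta_n$.

For C3, let $\xi$ be the coordinate of $x^0$ along a unit eigenvector of $L_{\mathcal G}$ with eigenvalue $\nu$. If $\nu=0$, the error in this coordinate of $x^{k+1}$ is $-\beta(1-\alpha(1-\beta))^k\xi$, which has modulus at most $\Phi_\theta^k|\xi|$.

If $\nu>0$, let $\phi_\pm$ be the eigenvalues of $M_\nu$, and put $s_k=\sum_{j=0}^k\phi_+^j\phi_-^{k-j}$, with $s_{-1}=0$. The coordinate of $x^{k+1}$ equals

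$$\frac{[M_\nu^k]_{11}}{1+\rho}\,\xi=\frac{s_k+(\alpha-1)s_{k-1}}{1+\rho}\,\xi.$$

Since $|\phi_\pm|\le\Phi_\theta=\alpha-1$, its modulus is at most $(2k+1)\Phi_\theta^k|\xi|/(1+\rho)$. It remains to use $1/(1+\rho)\le\min\{1,\pi/N\}$ and $\Phi_\theta\le(1+\pi/N)^{-1}$, and to sum the squares. ∎

We add four remarks.

(1) In C3, a node needs only its own degree and $N$, so no eigenvalue has to be estimated. The exponent is asymptotically $18\pi\approx57$ times that of the guarantee in [10, Theorem 2.1]. Unlike that guarantee, ours has a linear prefactor and is relative to $\|x^0\|$ rather than to the initial disagreement.

(2) By C2 and C4, knowing the whole graph and optimizing over admissible weights improves the worst-case factor by only $O(n^{-3})$. This does not cover designs that also rescale the objective, as in [1, Lemma 2].

(3) The matrix $I-L_{\mathcal G}$ is the transition matrix of Barker's algorithm [15] for sampling a uniform node from uniform neighbor proposals. Its largest expected hitting time, over all $\mathcal G$, is exactly $2n^2-3n$. Indeed, the vector $\eta$ of expected times to hit $v$ solves $L_{\mathcal G}\eta=\mathbf 1-ne_v$, for which $H_j=n-j$ when $j\ge1$. Theorem 1 and (4) bound the range of $\eta$ by
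$$g_n-g_1=\sum_{j=1}^{n-1}(\hat d_j+\hat d_{j+1})(n-j)=2n^2-3n.$$
The two ends of the path attain this value.

(4) Since $1/\max\{d_i,d_j\}\ge1/(d_i+d_j)$, the lazy Metropolis matrix has gap at least $\frac12\sin^2\frac\pi{2n}\sim\pi^2/(8n^2)$. The bound in [10, Lemma 2.2] is $1/(71n^2)$. We do not claim that this consequence is sharp.

## IV. Numerical Examples

The six connected graphs on four nodes have the following gaps.

| Graph | path | star plus an edge | star | cycle plus a chord | cycle | complete |
|---|---|---|---|---|---|---|
| $\nu_2$ | $1/6$ | $(11-\sqrt{41})/20\approx0.23$ | $1/4$ | $2/5$ | $1/2$ | $2/3$ |

Adding an edge lowers the gap of both the star and the cycle.

Theorem 1 can be tight at a cut of a graph other than the path. Join two triangles by an edge, and let $h=-1$ on one triangle and $h=1$ on the other. Then

$$f=(-14,-14,-9,9,14,14),\qquad g=(-17,-14,-6,6,14,17),$$

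and $F_3=G_3=-37$.

The choice of weights matters. For $n=2s+1$, join the centers of two $s$-node stars through one extra node, and use the Metropolis weights $1/\max\{d_i,d_j\}$. The vector equal to $\pm1$ on the two stars and $0$ on the extra node has Rayleigh quotient $1/s^2\sim4/n^2$. For large $n$, this is below the Metropolis gap $1-\cos(\pi/n)\sim\pi^2/(2n^2)$ of the path.

The last table compares the guaranteed factors when $N=n$.

| $n$ | guarantee in [10] | local weights, $\Phi_{\pi/(2n)}$ | lower bound in C4 |
|---|---|---|---|
| 10 | 0.9944 | 0.7594 | 0.7571 |
| 50 | 0.9989 | 0.9409 | 0.9408 |
| 200 | 0.9997 | 0.9845 | 0.9845 |

## V. Conclusions and Future Work

With local weights, the path is the slowest network for edge-variable ADMM averaging, and this reflects a majorization inequality that holds for every zero-sum source. The nodes can therefore be tuned from a bound on the network size alone. When that bound is exact, the resulting factor is within $O(n^{-3})$ of the best worst case over admissible weights. The corresponding question for the node-variable formulation of [1] remains open.

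## Appendix A. Two inequalities for concave sequences

For a sequence $p_0,\dots,p_b$ and $1\le a<b$, put $\Delta=b-a$ and

$$T_a(p)=4\sum_{j=a}^{b-1}(b-j)p_j-p_{b-1}+p_b.$$

The coefficients of $p_a,\dots,p_b$ are positive. For $1\le r<b$, we use the constant sequence $\mathbf 1$ and the sequences

$$D_j=b-j,\qquad\Lambda^r_j=\min\Big\{\frac jr,\frac{b-j}{b-r}\Big\},\qquad\Xi^r_j=\min\Big\{\frac jr,1\Big\}.$$

Direct summation gives

$$
\begin{aligned}
T_a(\mathbf 1)&=2\Delta(\Delta+1),&T_a(D)&=\tfrac23\Delta(\Delta+1)(2\Delta+1)-1,\\
T_1(\Lambda^r)&=\tfrac23b(2b-r)-\tfrac1{b-r},&T_1(\Xi^r)&=2b(b-r)+\tfrac23(r^2-1).
\end{aligned}\tag{6}
$$

In both lemmas below, all parameters are integers, and $p$ is concave and nonnegative with $p_r>0$ and $p_b\le p_r$.

*Lemma 3:* Let $1\le c\le b-2$, $1\le r\le b-1$ and $K_0=b(b-1-c)/c$. Then

$$K_0p_0+(2b-2+c)p_r+(2b-1-r)p_b\le T_1(p).$$

The inequality is strict if $p$ is strictly concave.

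*Proof:* Replace $p$ by its piecewise linear interpolant at $0,r,b$. This preserves the left side and does not increase $T_1$. Since $b\ge3$, it strictly decreases $T_1$ when $p$ is strictly concave.

Normalize $p_r=1$. The pair $(p_0,p_b)$ lies in the quadrilateral

$$0\le p_b\le1,\qquad0\le p_0\le1+\frac{r(1-p_b)}{b-r}.$$

Its corners correspond to $\mathbf 1$, a multiple of $D$, $\Lambda^r$ and $\Xi^r$. By linearity it suffices to check these four sequences. The quantity $K_0+c$ decreases on $1\le c\le b-2$, so $K_0+c\le(b-1)^2$. Using (6), we obtain:

| $p$ | upper bound on the left side | $T_1(p)$ minus this bound |
|---|---|---|
| $\mathbf 1$ | $(b-1)(b+3)$ | $(b-1)(b-3)$ |
| $D$ | $(b+2)(b-1)^2-1$ | $\frac13(b-1)(b-2)(b-3)$ |
| $\Lambda^r$ | $3b-4$ | $\ge\frac13(2b^2-7b+9)$ |
| $\Xi^r$ | $5b-5-r$ | $\ge\frac23(b-2)(b-3)$ |

In the last two rows the difference decreases in $r$, and we have evaluated it at $r=b-1$. All entries in the last column are nonnegative. ∎

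*Lemma 4:* Let $a\ge3$, $b\ge2a$, $2\le r\le b-2$ and $K=(\Delta+1)(\Delta-a+1)$. If $p_a\le p_r$, then

$$S_r(p):=T_a(p)-Kp_a-(2b+a-5)p_r-(2b-1-r)p_b>0.$$

*Proof:* Note that $3\le a\le\Delta$.

*Case $r\le a$.* Concavity gives $p_a\ge p_b$. Let $\ell$ be the affine sequence that agrees with $p$ at $a$ and $b$. It is a nonzero nonnegative combination of $\mathbf 1$ and $D$. Since $\ell\le p$ on $[a,b]$ and $\ell_r\ge p_r$, we have $S_r(p)\ge S_r(\ell)\ge S_2(\ell)$. Now

$$S_2(\mathbf 1)=(\Delta+a)(\Delta-4)+7>0,$$

where we use that $\Delta=3$ forces $a=3$. Also,

$$S_2(D)=\tfrac23\Delta(\Delta+1)(2\Delta+1)-1-K\Delta-(2\Delta+3a-5)(\Delta+a-2)$$

is concave in $a$ for fixed $\Delta$. At $a=3$ it equals $\frac13(\Delta+1)(\Delta^2+2\Delta-12)-1>0$. At $a=\Delta$ it equals $\frac13(4s^3+9s^2+5s+9)>0$, where $s=\Delta-3$.

*Case $r>a$.* On $[a,b]$, replace $p$ by its piecewise linear interpolant at $a,r,b$. This does not increase $S_r$. Normalize $p_r=1$, so that $a/r\le p_a\le1$ and $0\le p_b\le1$. It suffices to check the four corners of this rectangle.

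At the two corners with $p_a=1$, extend $p$ to the left by the constant $1$. Then $S_r(p)\ge S_a(p)>0$ by the first case.

The other two corners are $\Lambda^r$ and $\Xi^r$. With $Z=aK+4\sum_{j=1}^{a-1}j(b-j)$, equation (6) gives

$$
\begin{aligned}
rS_r(\Lambda^r)&=\tfrac23br(2b-r)-\tfrac r{b-r}-(2b+a-5)r-Z,\\
rS_r(\Xi^r)&=2br(b-r)+\tfrac23(r^3-r)-(4b+a-6-r)r-Z.
\end{aligned}
$$

Both expressions are concave in real $r\in[a,b-2]$. Both are positive at $r=a$ by the first case, so only $r=b-2$ remains. There $S_r(\Lambda^r)-S_r(\Xi^r)=b-\frac32>0$, and

$$rS_r(\Xi^r)=\tfrac23\Delta(\Delta^2-1)+a(\Delta+1)(b-1)-4-(3b+a-4)(b-2).$$

Since $(a-3)(\Delta-3)\ge0$, we have $3b+a-4\le a(\Delta+1)+5$. Using also $a(\Delta+1)\ge12$ and $b\le2\Delta$, we get

$$rS_r(\Xi^r)\ge\tfrac23\Delta(\Delta^2-1)+8-10(\Delta-1)>0.\qquad∎$$

## Appendix B. Proof of Lemma 1

Assume that $t>1$ or that $H$ is strictly concave. We show that $t=1$ and that cut $k$ has one edge, which proves both assertions. The idea is that a node of large degree too close to the cut forces a node of at least about twice that degree, and so on without end.

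### A. Depth and surplus

Let $\zeta=g_k+\hat d_kH_k=g_{k+1}-\hat d_{k+1}H_k$. Define the *depth* of a node by $\delta_v=t\zeta-f_v$ for $v\le k$, and by $\delta_v=f_v-t\zeta$ for $v>k$.

Consider either side of cut $k$, and let $m$ be its number of nodes. Give these nodes *ranks* $1,\dots,m$, moving away from the cut. Depth is nondecreasing in rank. For $0\le j\le m$, put $p_j=H_{k-j}$ on the left side and $p_j=H_{k+j}$ on the right side. Then $p$ is concave, $p_m=0$, and $p_j>0$ for $j<m$. Both sides have $p_0=H_k$.

Let $\ell_j=|g_v-\zeta|$ for the node $v$ of rank $j$. If $m=1$, then $\ell_1=p_0$. Otherwise (4) gives

$$\ell_1=2p_0,\qquad\ell_{j+1}-\ell_j=\omega_jp_j,$$

where $\omega_j=4$ for $j<m-1$ and $\omega_{m-1}=3$. Set

$$\Gamma_a=\sum_{j=1}^a\ell_j,\qquad C(a,b)=\sum_{j=a+1}^b(\ell_j-\ell_a)=\sum_{j=a}^{b-1}(b-j)\omega_jp_j.$$

Subtracting $F_k=tG_k$ from $F_{k\pm a}\ge tG_{k\pm a}$ shows that the first $a$ ranks have total depth at least $t\Gamma_a$. Hence the *surplus* of any nonempty set $A$ on this side satisfies

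$$\sigma(A):=\sum_{v\in A}\delta_v-\Gamma_{|A|}\ \ge\ (t-1)\Gamma_{|A|}\ \ge\ 0.\tag{7}$$

Let $u$ have rank $i$. Its edges to same-side neighbors of larger rank all lie in one cut, so (5) gives

$$\sum_{w\in\mathcal N_u,\ \operatorname{rank}w>i}\frac{\delta_w-\delta_u}{d_u+d_w}\le p_i.\tag{8}$$

### B. Reduction to a degree bound

Let cut $k$ have $c\ge1$ edges, of which $c_v$ meet $v$. Put $b_v=d_v-c_v+1$. This counts $v$ together with its same-side neighbors.

Call an endpoint $u$ of an edge in cut $k$ *shallow* if $\delta_u\le d_up_0/c$. An edge $\{u,v\}$ in the cut carries current $(\delta_u+\delta_v)/(d_u+d_v)$, and the total is at most $p_0$. So a shallow endpoint exists.

*Claim:* Every shallow endpoint $u$ has $b_u\le c+1$.

Grant the claim, and let $u$ be shallow. If its side has $m\ge2$, then (7) gives

$$2tp_0\le\delta_u\le d_up_0/c\le(c+c_u)p_0/c\le2p_0.$$

If $m=1$, then $d_u=c_u=c$ and $tp_0\le\delta_u\le p_0$. In both cases $t=1$, $c_u=c$ and $\delta_u=d_up_0/c$.

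Thus every endpoint $v$, shallow or not, has $\delta_v\ge d_vp_0/c$. The bound on the total current then forces all endpoints to be shallow. So every endpoint meets all $c$ edges of the cut. As $\mathcal G$ is simple, $c=1$.

### C. Proof of the claim

Suppose that $u_0$ is shallow and $b_{u_0}\ge c+2$. We work on its side, where $m\ge3$ and $\Gamma_b=2bp_0+C(1,b)$.

For a set $A$, let $B(A)$ be the maximum of $|A|$ and the numbers $b_w$ for $w\in A$ of rank at least $2$. Thus $B(A)\le m$. Call a set $A$ of size $a$ *critical* if

$$u_0\in A,\qquad a\ge b_{u_0},\qquad B(A)\ge2a,\qquad\sigma(A)\le(B(A)-2a+1)p_a.$$

We show that a critical set exists, and that each one lies in a larger critical set. This is impossible in a finite graph.

Both steps use a truncation of $p$. For $1\le r<b\le m$, put $\tilde p_j=p_j$ for $j\le r$ and $\tilde p_j=\min\{p_j,p_r\}$ for $r<j\le b$. This sequence is concave, since it equals either $p$ or $\min\{p,p_r\}$. For $1\le a<b\le b'\le m$, we have

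$$C(a,b)\ge T_a(\tilde p),\qquad(b'-b)p_r\le(b'-2b+1)\tilde p_b+(2b-1-r)\tilde p_b.\tag{9}$$

For the first inequality, use $\tilde p\le p$. If $b<m$, all relevant $\omega_j$ equal $4$ and $\tilde p_{b-1}\ge\tilde p_b$. If $b=m$, then $\omega_{b-1}=3$ and $\tilde p_b=0$. The second inequality says that $(b'-b)p_r\le(b'-r)\tilde p_b$. This is trivial if $\tilde p_b=p_r$, and otherwise follows from concavity and $p_{b'}\ge0$.

*Step 1: a critical set exists.* Put $u=u_0$ and $b=b_u$. Let $i$ be the rank of $u$, and let $r$ maximize $p$ on $\{1,\dots,b-1\}$. Since $d_u\le b-1+c$, shallowness gives

$$b\delta_u\le(K_0+2b)p_0,$$

with $K_0$ as in Lemma 3. That lemma and (9) give $K_0p_0<C(1,b)$, so $b\delta_u<\Gamma_b$. If $i\ge b$, the first $b$ ranks would have negative surplus, contrary to (7). Hence $i\le b-1$ and $p_i\le p_r$.

Let $A$ consist of $u$ and its same-side neighbors, and put $b'=B(A)$. A neighbor $w$ of rank greater than $i$ has $b_w\le b'$ and $c_u+c_w\le c$. So $d_u+d_w\le b+b'-2+c$. Neighbors of smaller rank have depth at most $\delta_u$. By (8), (9) and Lemma 3,

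$$
\begin{aligned}
\sigma(A)&\le K_0p_0+(b+b'-2+c)p_r-C(1,b)\\
&\le(b'-2b+1)\tilde p_b+\big[K_0p_0+(2b-2+c)p_r+(2b-1-r)\tilde p_b-T_1(\tilde p)\big]\\
&\le(b'-2b+1)\tilde p_b.
\end{aligned}
$$

If $t>1$, then $\sigma(A)>0$. If $H$ is strictly concave, so is $\tilde p$, which differs from $p$ only by possibly lowering the last entry. The last inequality above is then strict. Either way $(b'-2b+1)\tilde p_b>0$, so $b'\ge2b$. As $\tilde p_b\le p_b$, the set $A$ is critical.

*Step 2: a critical set can be enlarged.* Let $A$ be critical, of size $a\ge c+2\ge3$. Put $b=B(A)\ge2a$ and $\Delta=b-a$, so that $\sigma(A)\le(\Delta-a+1)p_a$. Choose $u\in A$ of rank $i\ge2$ with $b_u=b$. Since $b>a\ge b_{u_0}$, we have $u\ne u_0$.

Applying (7) to $A\setminus\{u\}$ gives $\delta_u\le\ell_a+\sigma(A)$. Consequently, every $A'\supset A$ of size $s$ on this side satisfies

$$\sigma(A')\le(s-a+1)\sigma(A)-C(a,s)+\sum_{w\in A'\setminus A}(\delta_w-\delta_u).\tag{10}$$

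Suppose that $i\ge b-1$. Enlarge $A$ to size $b-1$ using nodes of rank at most $i$, so that the last sum in (10) is nonpositive. Concavity gives $p_j\ge p_a(b-j)/\Delta$ on $[a,b]$, and hence $C(a,b-1)\ge\frac43(\Delta^2-1)p_a$. Then

$$\sigma(A')\le\Delta(\Delta-2)p_a-\tfrac43(\Delta^2-1)p_a<0,$$

contrary to (7). Therefore $2\le i\le b-2$. Let $r$ maximize $p$ on $\{2,\dots,b-2\}$. Then $p_i\le p_r$ and $\tilde p_a=p_a\le p_r$.

Since $b_u=b$, we can enlarge $A$ to a set $A'$ of size $b$ by adding same-side neighbors of $u$. Put $b'=B(A')$. For an added node $w$, the nodes $u$, $w$ and $u_0$ are distinct, so $c_u+c_w\le c-1\le a-3$. If $w$ has rank greater than $i$, it follows that $d_u+d_w\le b+b'+a-5$. By (8)–(10) and Lemma 4,

$$
\begin{aligned}
\sigma(A')&\le(\Delta+1)(\Delta-a+1)p_a+(b+b'+a-5)p_r-C(a,b)\\
&\le(b'-2b+1)\tilde p_b-S_r(\tilde p)\\
&<(b'-2b+1)\tilde p_b.
\end{aligned}
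$$

Since $\sigma(A')\ge0$, we get $b'\ge2b$, and $A'$ is critical. This proves the claim and Lemma 1. ∎
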